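# Safe Prescription in Conformal Inverse Reinforcement Learning without a Cone-Width Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal inverse reinforcement learning (IRL) calibrates a ball around a reward estimate and prescribes a policy that is robust over that ball. The existing guarantee based on linear programming needs a known bound η on the width of the cone of rewards explaining a demonstration. Without one it returns the reference policy. An exact farthest-point score would make η unnecessary, but its complexity was left open.

We remove η in the same model: a known tabular MDP, i.i.d. demonstrators whose optimal policies are observed, and a reference fixed before calibration. Our polynomial-time procedure returns a policy that, with the target probability, closes a certified fraction of the reference's regret under a new demonstrator's reward. On every sample, its value under the estimate is at least that of the exact-score policy. The certified fraction is at least σ times the exact-score robust value, for any chosen σ < 1.

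The procedure does not compute the exact score, and we show that doing so is intractable. The score lies in [0, 2], and for every fixed ε > 0 it is NP-hard to distinguish values at most ε from values above 2 − ε. For containment of a behaviorally nonnull reward with d features, we compute a valid radius within a factor 16d + 1 of the exact one. Under the Exponential Time Hypothesis (ETH), every polynomial-time upper bound on the score loses a power of d.

## 1 Introduction

An optimal policy reveals only a cone of rewards. A recommendation meant to help the next demonstrator must therefore cope with variation across the population and with ambiguity inside each cone.

The paper we build on, cited as [S], handles the first by conformal calibration and the second by assumption. It calibrates the distance from a point estimate to the *nearest* point of each cone, obtaining a quantile $q_\gamma$. It then enlarges the radius to $\min\{2,2q_\gamma+\eta\}$, where η is an externally certified cone width. Its Theorem 1 states that, with probability at least γ, this ball contains the new reward and the robust policy is no worse than a reference. The prescription has positive robust value only when the radius is below 1, and the only universal certificate is η = 2.

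[S] also notes that calibrating the *farthest*-point distance $s_{\max}$ gives a radius $q^{\max}_\gamma$ that needs no η. It asks how hard that score is to compute and whether it has a useful relaxation. We answer both questions and strengthen the theorem (Table 1).

**Table 1:** Three routes to a safe prescription. Here $g(R)$ is the robust value at radius $R$ and $\mu_R$ is the robust policy.

| | Theorem 1 of [S] | Exact score | This paper |
|---|---|---|---|
| Needs a certified η | yes | no | **no** |
| Computation | polynomial | NP-hard (§5) | **polynomial** |
| Value under the estimate | at most the exact score's | that of $\mu_{q_\gamma^{\max}}$ | **at least the exact score's** |
| Regret fraction certified | $g(R)\le g(q_\gamma^{\max})$, implicitly | $g(q_\gamma^{\max})$ | **at least $\sigma g(q_\gamma^{\max})$** |
| Radius without side information | 2 | $q_\gamma^{\max}$ | **at most $(16d+1)q_\gamma^{\max}$** |

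**Prescription is easy.** A containment ball protects every comparison between policies, while deployment needs only one. A single comparison can be checked against an entire cone by a linear program. We show that a polynomially long list of policies can stand in for the whole path $R\mapsto\mu_R$ with no loss in estimated value, and we calibrate the position on that list. The resulting score is never larger than $s_{\max}$, yet it certifies the deployed policy (Theorem 1).

**Containment is hard.** Unless NP ⊆ BPP, every polynomial-time procedure with valid ball containment is essentially forced to the trivial radius on some instances whose exact radius is nearly zero. This remains true if the procedure chooses its own center (Theorem 2). An efficient method that matches the exact score must therefore do without a ball of the right radius.

## 2 Related work

Conformal inverse optimization is due to Lin et al. [2024], whose decision guarantees assume a bound on the diameter of inverse-feasible sets. [S] carries it to the Bellman cones of Ng and Russell [2000]. The span geometry, the reference-relative program and the score $s_{\max}$ used below all come from [S]. Protecting a decision against a set of rewards goes back at least to Syed and Schapire [2007]. Lazzati and Metelli [2025] and Kim et al. [2026] give recent treatments for a single target reward, without calibration over a population of rewards. Xu et al. [2026] obtain conformal sets for latent rewards by inverting a specified preference likelihood.

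Calibrating a decision in place of an uncertainty set is also an established idea. Lam and Qian [2019] validate along a solution path, and Angelopoulos et al. [2024] make a non-monotone loss monotone by taking a supremum over more conservative parameters. We use both ideas. Lan et al. [2026] calibrate along the segment from a pretrained decision to a safe one, using observed realizations of the uncertain parameter. Here the parameter is latent, and moving along that segment does not change the sign of the gain over the reference. What we add is a test on entire cones and a short path that provably matches the intractable exact score.

Our path is a damped version of the iteration of Dinkelbach [1967], analyzed with the product potential of Radzik [1992]. Our radius uses the barycentric spanners of Awerbuch and Kleinberg [2008]. Norm maximization over polytopes is known to be hard [Brieden, 2002, Knauer et al., 2015], and encoding two-prover games as quadratic programs is due to Feige and Lovász [1992] and Bellare and Rogaway [1995]. Our reduction adapts that encoding so that one MDP generates both the norm and the cone.

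## 3 Setup

A known tabular MDP has states $S$, actions $A$, initial distribution $\rho_0$, discount $\beta\in[0,1)$ and feature matrix $\Phi$ with $d$ columns. Let $\mathcal M$ be its polytope of normalized occupancy measures, which we identify with policies. Write

$$V_\theta(\mu)=\frac{\theta^\top\Phi^\top\mu}{1-\beta},\qquad V^*_\theta=\max_{\mu\in\mathcal M}V_\theta(\mu),\qquad \mathrm{Reg}_\theta(\mu)=V_\theta^*-V_\theta(\mu).$$

A deterministic policy π has occupancy $\mu_\pi$. The rewards for which π is Bellman-optimal form a cone $K(\pi)=\{\theta:G_\pi\theta\ge0\}$. The rows of $G_\pi$ are the linear forms $Q^\pi_\theta(s,\pi(s))-Q^\pi_\theta(s,a)$. Running times refer to rational inputs.

**Geometry.** Put $D=\Phi^\top(\mathcal M-\mathcal M)/(1-\beta)$. The span seminorm and its dual gauge are

$$\|v\|_D=\max_{y\in D}v^\top y=V_v^*+V_{-v}^*,\qquad |x|_D=\min\{b\ge0:x\in bD\}.$$

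They satisfy $|v^\top x|\le\|v\|_D|x|_D$ for $x$ in the span of $D$, and both have linear-program (LP) epigraphs. A reward is *null* if its span is zero. Otherwise we write $\theta^\circ=\theta/\|\theta\|_D$.

We fix a unit-span center $c=\bar\theta^\circ$ and a reference $\mu_{\rm ref}\in\mathcal M$. Either may depend on an independent training split, on which we condition.

**Assumption 1 (Exchangeable demonstrators).** The $N$ calibration pairs $(\hat\theta_k,\pi_k)$ and the new pair $(\hat\theta_{\rm new},\pi_{\rm new})$ are i.i.d., and each reward lies in the cone of its policy. Only $\pi_1,\dots,\pi_N$ are observed.

**Calibration.** Fix $\gamma\in(0,1)$ and $\tau=\lceil\gamma(N+1)\rceil$. For a score $f$ with values in $[0,2]$, let $\mathsf Q(f)$ be the τ-th smallest of $f(\pi_1),\dots,f(\pi_N),2$. The map $\mathsf Q$ is monotone. If $f$ is chosen independently of the calibration data, split conformal prediction [Vovk et al., 2005] gives

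$$\Pr[f(\pi_{\rm new})\le \mathsf Q(f)]\ge\gamma.\tag{1}$$

With $F^\circ(\pi)=\{u\in K(\pi):\|u\|_D=1\}$, define

$$s(\pi)=\min_{u\in K(\pi)}\|u-c\|_D,\quad s_{\max}(\pi)=\max_{u\in F^\circ(\pi)}\|u-c\|_D,\quad \eta(\pi)=\max_{u,v\in F^\circ(\pi)}\|u-v\|_D.$$

Empty maxima are 0. Set $q_\gamma=\mathsf Q(s)$ and $q_\gamma^{\max}=\mathsf Q(s_{\max})$.

**The robust program.** Let $x(\mu)=\Phi^\top(\mu-\mu_{\rm ref})/(1-\beta)\in D$, so that $\theta^\top x(\mu)$ is the gain over the reference. By polar duality, the program of [S] has value

$$g(R)=\max_{\mu\in\mathcal M}\ \min_{\|\theta-c\|_D\le R}\theta^\top x(\mu)=\max_{\mu\in\mathcal M}\big\{c^\top x(\mu)-R\,|x(\mu)|_D\big\}.$$

The function $g$ is continuous, convex and nonincreasing. It takes values in $[0,1]$ and vanishes for $R\ge1$. We write $\mu_R$ for any maximizer, with the convention that $\mu_R=\mu_{\rm ref}$ when $g(R)=0$.

**The benchmark.** Assumption 2 of [S] supplies a known η with $\eta(\pi)\le\eta$ almost surely. When $s(\pi)<1$, the nearest point is nonnull and normalizing it moves it by at most $s(\pi)$. Hence $s_{\max}\le2s+\eta$, which is also trivially true when $s(\pi)=1$. It follows that

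$$q_\gamma^{\max}\le R_{\rm S}:=\min\{2,2q_\gamma+\eta\}.\tag{2}$$

Matching the exact score therefore matches [S] for every valid η at once.

The exact score is also the right benchmark for balls centered at $c$. Replacing each latent reward by a farthest point of its cone does not change the data. So any radius $R$ that is valid for all populations must satisfy $\Pr[s_{\max}(\pi_{\rm new})\le R]\ge\gamma$.

## 4 Calibrating the prescription

### 4.1 A span that can be tested on a cone

The span is the best value minus the worst value. On $K(\pi)$ the best value is linear in the reward, so the difficulty comes from the worst value. We restrict that minimum to two policies. Fix a minimizer $\mu^-$ of $V_c$ and define the *anchored span*

$$n(\theta):=V^*_\theta-\min\{V_\theta(\mu_{\rm ref}),V_\theta(\mu^-)\}.$$

**Proposition 1 (Properties of the anchored span).** For every θ,

$$0\le \mathrm{Reg}_\theta(\mu_{\rm ref})\le n(\theta)\le\|\theta\|_D,$$

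and for nonnull θ we have $n(\theta)\ge(1-\|\theta^\circ-c\|_D)\|\theta\|_D$. For any π and μ, the set

$$\{\lambda\in[0,1]:\ u^\top x(\mu)\ge\lambda\, n(u)\ \text{ for all }u\in K(\pi)\}$$

is either empty or an interval $[0,\ell(\pi,\mu)]$. One LP decides which, and computes $\ell(\pi,\mu)$.

We set $\ell(\pi,\mu)=-1$ when the set is empty.

### 4.2 A short ladder of policies

We want to run this test along the whole robust path without enumerating its breakpoints. The trade-off behind that path is described by the polygon

$$\Pi=\{(a,b):\ a=c^\top x(\mu),\ |x(\mu)|_D\le b\le1\ \text{ for some }\mu\in\mathcal M\},$$

since $g(r)=\max_\Pi(a-rb)$ for $r\ge0$. Let $R^*=\min\{r\ge0:g(r)=0\}\le1$, and fix a rational $\sigma\in[0,1)$.

If $R^*=0$, the ladder is empty. Otherwise start from $r_0=0$ and repeat the following steps.

1. Maximize $a-r_jb$ over Π, breaking ties by largest $a$ and then smallest $b$. Call the solution $(a_j,b_j)$, and let $\mu_j$ be an occupancy that realizes it.
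2. If $a_j/b_j=R^*$, set $J=j$ and $r_{J+1}=R^*$, and stop.
3. Otherwise set $r_{j+1}=\sigma r_j+(1-\sigma)a_j/b_j$.

Define $\mu(r)=\mu_j$ on the *rung* $[r_j,r_{j+1})$, and $\mu(r)=\mu_{\rm ref}$ for $r\ge R^*$.

**Proposition 2 (The ladder covers the robust path).** The ladder is computed in time polynomial in the input size and $1/(1-\sigma)$. For all $0\le r\le R$,

$$c^\top x(\mu(r))-r\,|x(\mu(r))|_D\ge\sigma g(r),\tag{3}$$

$$V_c(\mu(r))\ge V_c(\mu_R).\tag{4}$$

Each step before the last keeps a policy until its robust value has fallen by the factor σ. Either the optimal value or the optimal gauge must then have decreased, and their product decays geometrically. Note that (4) carries no discretization error.

### 4.3 One score on each side of the exact one

Say that π *passes at* $r$ if

$$u^\top x(\mu(r))\ge\sigma g(r)\,n(u)\qquad\text{for all }u\in K(\pi).$$

Passing need not be monotone in $r$. We therefore define the *prescription score*

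$$t(\pi):=\sup\big(\{0\}\cup\{r\ge0:\pi\text{ does not pass at }r\}\big).$$

For containment we use a second score $U(\pi)\in[0,2]$. It measures the cone along at most $d$ well-chosen directions and is constructed in Appendix A.

**Proposition 3 (Tractable scores).** The scores $t$ and $U$ are computable in time polynomial in the input size and $1/(1-\sigma)$. Every π passes at every $r\ge t(\pi)$, and

$$t(\pi)\ \le\ s_{\max}(\pi)\ \le\ U(\pi)\ \le\ s_{\max}(\pi)+8d\,\eta(\pi)\ \le\ (16d+1)\,s_{\max}(\pi).$$

Thus $t$ is a lower bound on $s_{\max}$ that needs no enlargement, because it already certifies the comparison that will be deployed.

### 4.4 The guarantee

The procedure outputs

$$\hat r=\mathsf Q(t),\qquad\hat\mu=\mu(\hat r),\qquad\hat\lambda=\sigma g(\hat r),\qquad\hat R=\mathsf Q(U).$$

**Theorem 1 (Safe prescription and containment without a width certificate).** Let Assumption 1 hold, with $c$, $\mu_{\rm ref}$ and $\sigma\in[0,1)$ fixed before calibration. The outputs are computed in time polynomial in the input size, $N$ and $1/(1-\sigma)$, and they satisfy the following.

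**(a) Certified improvement.**

$$\Pr\Big[V_{\hat\theta_{\rm new}}(\hat\mu)-V_{\hat\theta_{\rm new}}(\mu_{\rm ref})\ \ge\ \hat\lambda\; n(\hat\theta_{\rm new})\Big]\ge\gamma.$$

On this event $\hat\mu$ is at least as good as the reference, and

$$\mathrm{Reg}_{\hat\theta_{\rm new}}(\hat\mu)\le(1-\hat\lambda)\,\mathrm{Reg}_{\hat\theta_{\rm new}}(\mu_{\rm ref}).$$

**(b) Comparison with the exact score.** On every calibration sample and for every $R\ge q^{\max}_\gamma$,

$$V_c(\hat\mu)\ge V_c(\mu_R)\qquad\text{and}\qquad\hat\lambda\ge\sigma g(R).$$

This includes $R=R_{\rm S}$ for every valid η, although the procedure is not given η.

**(c) Containment.** If latent rewards are almost surely nonnull, then

$$\Pr\big[\|\hat\theta^\circ_{\rm new}-c\|_D\le\hat R\big]\ge\gamma,\qquad \hat R\le\min\{2,(16d+1)\,q_\gamma^{\max}\}.$$

If a valid η happens to be known, calibrating $\min\{U,2s+\eta\}$ in place of $U$ preserves both statements and also gives $\hat R\le R_{\rm S}$.

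*Proof.* By (1), $t(\pi_{\rm new})\le\hat r$ with probability at least γ. On that event $\pi_{\rm new}$ passes at $\hat r$, by Proposition 3. Taking $u=\hat\theta_{\rm new}$ gives the inequality in (a), and Proposition 1 gives its consequences.

Since $t\le s_{\max}$, we have $\hat r\le q^{\max}_\gamma\le R$. Part (b) now follows from (4), the monotonicity of $g$, and (2).

For (c), we have $\|\hat\theta^\circ_{\rm new}-c\|_D\le s_{\max}(\pi_{\rm new})\le U(\pi_{\rm new})$. Apply (1) to $U$, and pass the bounds of Proposition 3 to order statistics. The same argument applies to $\min\{U,2s+\eta\}$, which is almost surely at least $s_{\max}$. ∎

The choice σ = 0 tests dominance alone, which is the conclusion stated in [S]. A positive σ also certifies how large the improvement is.

The exact ball does certify one thing more. It guarantees a gain of $g(q_\gamma^{\max})\|\theta\|_D$, in units of the full span, whereas (a) uses the anchored span. By Proposition 1, the anchored span is at least a fraction $1-\|\theta^\circ-c\|_D$ of the full one. The next section shows that efficient procedures cannot match the certificate in full-span units.

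## 5 What containment costs

For $\varepsilon\in(0,1)$, call an instance (an MDP, a policy π and a center $c$)

- *narrow* if $s(\pi)=0$, $s_{\max}(\pi)\le\varepsilon$ and $\eta(\pi)\le\varepsilon$;
- *wide* if $s_{\max}(\pi)>2-\varepsilon$ for every choice of unit-span center.

**Theorem 2 (Hardness of containment).** The following hold even for MDPs whose states are all absorbing and whose initial distribution is uniform.

**(a)** For every fixed ε, distinguishing narrow from wide instances is NP-hard.

**(b)** Under ETH, there is an $\alpha>0$ such that no deterministic polynomial-time algorithm distinguishes them for $\varepsilon=d^{-\alpha}$. For fixed ε and $\zeta>0$, no deterministic algorithm distinguishes them in time $2^{d^{1-\zeta}}\mathrm{poly}(\text{input})$.

**(c)** Fix $\varepsilon<\gamma$ and assume NP ⊄ BPP. Consider a randomized polynomial-time procedure that receives the MDP, $c$, $\mu_{\rm ref}$ and polynomially many demonstrations. Suppose it meets one of the guarantees below on every input, for every population of nonnull rewards satisfying Assumption 1. Then there is an instance on which every demonstrator has $s_{\max}\le\varepsilon$ and $g(s_{\max})\ge1-\varepsilon$, and on which the corresponding conclusion holds.

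- If it returns a unit-span $c'$ and a radius $R$ with $\Pr[\|\hat\theta_{\rm new}^\circ-c'\|_D\le R]\ge\gamma$, then $\Pr[R>2-\varepsilon]\ge\gamma-\varepsilon$.
- If it returns μ and λ with $\Pr[\hat\theta_{\rm new}^\top x(\mu)\ge\lambda\|\hat\theta_{\rm new}\|_D]\ge\gamma$, then $\Pr[\lambda\le\varepsilon]\ge\gamma-\varepsilon$.

The reduction is from Label Cover. A reward in the cone encodes one prover's strategy, and the worst policy for that reward encodes the other prover's best response. The cone is wide when the two can agree on every edge, and narrow when they can rarely agree.

By (a), even a very coarse version of the certificate η is NP-hard to compute from the MDP. By (b), no polynomial-time score satisfies $s_{\max}\le U\le d^{\alpha}s_{\max}$ under ETH, since comparing $U$ with 1 would separate the two cases. The factor in Proposition 3 is therefore optimal up to its exponent. Proposition 5 in Appendix A nearly matches the time bound in (b).

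A ball can also be uninformative when computation is free.

**Proposition 4 (Balls are vacuous for unrestricted rewards).** If $\Phi=I$ and $|A|\ge3$, then $\eta(\pi)=2$ and $s_{\max}(\pi)\ge1$ for every policy and every center. Hence $g(q_\gamma^{\max})=0$ on every sample.

Theorem 1 can still be informative in this case. Take one state, three actions, $\beta=0$ and $c=(1,\tfrac12,0)$, with action 3 as the reference. Then $g(r)=1-r$ on $[0,1]$, and the ladder consists of action 1 alone. A demonstrator who plays action 1 has $t=0$. Whenever at least τ calibration demonstrators do so, we deploy action 1 with $\hat\lambda=\sigma$, while the exact ball certifies no gain. The first inequality in Theorem 1(b) can thus be strict by the entire span.

## 6 Discussion

A cone-width certificate is not needed for safe prescription. Linear programs suffice to match the exact score's estimated value and, in anchored-span units, to come arbitrarily close to its certificate. This is so even though the exact radius cannot be approximated efficiently.

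Two extensions follow from the same proof. First, parts (a) and (c) of Theorem 1 concern separate events. To place them on one event, take $\hat r=\mathsf Q(\max\{t,U/(16d+1)\})$ and $\hat R=\min\{2,(16d+1)\hat r\}$. This score is still at most $s_{\max}$, so (b) and the bound $\hat R\le(16d+1)q_\gamma^{\max}$ survive. Second, demonstrators may face different known MDPs, provided the triples (MDP, reward, policy) are i.i.d. and a fixed rule assigns each MDP its center and reference. Each score is then computed on its own ladder, and $\hat r$ is applied to the ladder of the deployment MDP.

The results have limits. The reference must be independent of the calibration split, so a population-mean reference, as in the experiments of [S], should be computed on training data. The value comparison in Theorem 1(b) is under the point estimate, and we do not claim that $\hat\mu$ beats $\mu_R$ under every latent reward. Nor do we claim optimality among all safe policies or all centers. We report no experiments. Learning from finite trajectories, and the best exponent of $d$ for containment, remain open.

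## A Deferred constructions

**The containment score.** We use the following result of Awerbuch and Kleinberg [2008]. Given a linear-optimization oracle for a compact set spanning a $k$-dimensional space, polynomially many oracle calls find $k$ of its points such that every point of the set is a combination of them with coefficients in $[-2,2]$.

Apply this to $D$ inside its linear span, a basis of which is found by linear programming. We obtain $y_1,\dots,y_k\in D$, with $1\le k\le d$, such that

$$\max_i|v^\top y_i|\le\|v\|_D\le2\sum_i|v^\top y_i|\qquad\text{for all }v.\tag{5}$$

Let $H=\{u\in K(\pi):\|u\|_D\le1\}$. Linear optimization over $H$ is an LP. Compute $U(\pi)$ as follows, breaking ties by a fixed rule.

1. Maximize each of $\pm u^\top y_i$ over $H$. If all optima are zero, the cone contains only null rewards; return $U=0$. Otherwise normalize a maximizer with positive value to get $w\in F^\circ(\pi)$.
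2. Find $y\in D$ with $w^\top y=1$. If $\min_{u\in H}u^\top y<0$, return $U=2$.
3. Put $v(u)=u-(u^\top y)w$ and $\omega_i=\max_{u\in H}|v(u)^\top y_i|$. Return

$$U=\min\Big\{2,\ \|w-c\|_D+4\sum_i\omega_i\Big\}.$$

Since $v$ is linear, these steps take $O(d)$ LPs.

**Proposition 5 (Near-exact radius in exponential time).** For rational $\varepsilon\in(0,\tfrac12)$, a score with values in $[s_{\max},\min\{2,s_{\max}+6\varepsilon\}]$ can be computed in time $(d/\varepsilon)^{O(d)}\mathrm{poly}(\text{input})$.

**Label Cover.** An instance consists of a bipartite graph $(W,Z,E)$, alphabets $\Sigma_W,\Sigma_Z$, and a possibly partial map $p_e:\Sigma_W\to\Sigma_Z$ for each edge. A labeling satisfies $e=(w,z)$ if $p_e$ sends the label of $w$ to the label of $z$. The value of the instance is the largest fraction of edges that a labeling satisfies.

We use the main theorem of Moshkovitz and Raz [2010]. For $\delta=\delta(n)>0$, a 3SAT formula of size $n$ reduces to an instance with

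$$\text{graph size } n^{1+o(1)}\mathrm{poly}(1/\delta),\qquad\log|\Sigma_W|\le\mathrm{poly}(1/\delta),\qquad|\Sigma_Z|\le\mathrm{poly}(1/\delta).$$

The value is 1 if the formula is satisfiable, and at most δ otherwise. Writing out the instance, with its maps as tables, takes time $\mathrm{poly}(n)\,2^{\mathrm{poly}(1/\delta)}$. We need only the cases where $1/\delta$ is a constant or a sufficiently small power of $n$.

**The hard MDP.** Given ε, let $m=\lceil12/\varepsilon^2\rceil$ and take a Label Cover instance with $\delta=m^{-3}$. A reward is $\theta=(h,u)$, where $h$ is a scalar and $u$ has a coordinate $u^i_{z,b}$ for each $i\in[m]$, $z\in Z$ and $b\in\Sigma_Z$. Thus $d=1+m|Z||\Sigma_Z|$.

All states are absorbing and $\rho_0$ is uniform. Every state has a default action with payoff 0. The other actions are listed below, and copies of the default pad the action sets to equal size.

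| State | Other actions | Payoff |
|---|---|---|
| anchor | one | $-h$ |
| guard | one per $(i,z,b)$ | $-u^i_{z,b}/m$ |
| guard (same state) | one per $(i,z)$ | $-(h-\sum_bu^i_{z,b})/m$ |
| test $(i,w)$, for $i\in[m]$, $w\in W$ | one per $a\in\Sigma_W$ | $-\frac m{\lvert E\rvert}\sum_{e=(w,z)}u^i_{z,p_e(a)}$ |

Terms with $p_e(a)$ undefined are omitted. Features are scaled by $|S|(1-\beta)$, so that the value of a deterministic policy is the sum of its payoffs over states. Consequently, $\|\theta\|_D$ is the sum over states of the largest payoff minus the smallest.

The policy π always takes the default. The reference differs from π only at the anchor, where it takes the payoff $-h$. The center is $c=e_0^\circ$, where $e_0=(1,0)$ has span $1+1/m$.

## B Proofs

### B.1 Proof of Proposition 1

The first chain of inequalities is immediate from the definitions. For the lower bound, let $\mu^+$ maximize $V_c$ and put $y=x(\mu^+)-x(\mu^-)\in D$. Then $c^\top y=1$, so

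$$n(\theta^\circ)\ge(\theta^\circ)^\top y\ge1-\|\theta^\circ-c\|_D.$$

Positive homogeneity gives the claim.

For $u\in K(\pi)$ we have $V^*_u=V_u(\mu_\pi)$. Hence $n(u)=\max\{u^\top z_1,u^\top z_2\}$, where $z_1=x(\mu_\pi)$ and $z_2=x(\mu_\pi)-x(\mu^-)$. For $\lambda\ge0$, the condition in the proposition says that $u^\top(x(\mu)-\lambda z_i)\ge0$ on $K(\pi)$ for $i=1,2$. By Farkas' lemma, this holds exactly when

$$x(\mu)-\lambda z_i=G_\pi^\top\xi_i\quad\text{for some }\xi_i\ge0,\qquad i=1,2.$$

These constraints are linear in $(\lambda,\xi_1,\xi_2)$, so the feasible $\lambda\in[0,1]$ form a closed interval or the empty set. Since $n\ge0$, a nonempty feasible set contains 0. ∎

### B.2 Proof of Proposition 2

**The polygon.** Consider the polytope in $(\mu,\nu,\nu',b)$ defined by

$$\mu\in\mathcal M,\qquad0\le b\le1,\qquad\nu,\nu'\in b\mathcal M,\qquad x(\mu)=\Phi^\top(\nu-\nu')/(1-\beta).$$

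Membership in $b\mathcal M$ means nonnegativity together with the flow equations, with right-hand side scaled by $b$. These conditions are linear. The polygon Π is the image of this polytope under $(c^\top x(\mu),b)$. Each vertex of Π is the image of a vertex, so its two coordinates have a common denominator at most $2^L$, where $L$ is polynomial in the input size.

By LP duality, the epigraph of $g$ has an LP description. For any $v$, one LP therefore computes $\min\{r\ge0:g(r)\le v\}$ or finds that no such $r$ exists. In particular, it computes $R^*$.

If $R^*=0$, then $\mu(r)=\mu_R=\mu_{\rm ref}$ and there is nothing to prove. Assume $R^*>0$. Since $|a|\le b$ on Π, the number $R^*$ is the largest ratio $a/b$ over vertices with $b>0$. Let the vertex $(a^*,b^*)$ attain it.

**The iteration is well defined.** Suppose $r_j<R^*$. Then $g_j:=g(r_j)=a_j-r_jb_j>0$, so $b_j\ge a_j>0$ and $r_j<a_j/b_j\le R^*$. The tie-breaking rule makes $(a_j,b_j)$ a vertex. If the iteration does not stop at $j$, then $r_j<r_{j+1}\le a_j/b_j<R^*$ and

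$$a_j-r_{j+1}b_j=\sigma g_j.\tag{6}$$

**Monotonicity.** Let $(a,b)$ maximize $a-Rb$ over Π, where $R>r_j$. Adding the inequalities

$$a_j-r_jb_j\ge a-r_jb,\qquad a-Rb\ge a_j-Rb_j$$

gives $(R-r_j)(b_j-b)\ge0$. Thus

$$b\le b_j\qquad\text{and}\qquad a_j-a\ge r_j(b_j-b)\ge0.\tag{7}$$

**Length.** Write $\kappa=1-\sigma\in(0,1]$, and let $j$ be a step at which the iteration does not stop. By (7), $z:=b_{j+1}/b_j\in(0,1]$. Optimality at $r_j$ gives

$$g_j\ge a_{j+1}-r_jb_{j+1}=g_{j+1}+(r_{j+1}-r_j)b_{j+1}=g_{j+1}+\kappa z g_j.$$

Therefore

$$\frac{g_{j+1}b_{j+1}}{g_jb_j}\le z(1-\kappa z)\le z(1-\kappa z/2)\le1-\kappa/2.$$

The last step holds because $z(1-\kappa z/2)$ is nondecreasing on $[0,1]$. As $g_0b_0\le1$, induction gives $g_jb_j\le(1-\kappa/2)^j$.

In the other direction, $g_j\ge a^*-r_jb^*$ and $r_jb_j\le a_j$, so

$$g_jb_j\ge a^*b_j-a_jb^*.$$

The right side is positive because $a_j/b_j<a^*/b^*$, and its denominator is at most $4^L$. Hence $4^{-L}\le(1-\kappa/2)^j$, which forces $j\le3L/\kappa$. So $J\le3L/\kappa+1$.

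Each update adds $O(L+\mathrm{size}(\sigma))$ bits to $r_j$. All the LPs therefore have size polynomial in the input size and $1/\kappa$.

**Inequality (3).** On rung $j$, the left side is at least $a_j-rb_j$.

- If $j<J$, then (6) gives $a_j-rb_j\ge\sigma g_j\ge\sigma g(r)$.
- If $j=J$, the affine function $a_J-rb_J$ agrees with the convex function $g$ at $r_J$ and at $R^*$. It is therefore at least $g$ between them.

For $r\ge R^*$, both sides of (3) vanish.

**Inequality (4).** If $R\ge R^*$, then $\mu_R=\mu_{\rm ref}$, and (4) holds because every $a_j$ is positive. Otherwise $r$ lies on a rung $j$ with $r_j\le R$. The point $(a,b)=(c^\top x(\mu_R),|x(\mu_R)|_D)$ maximizes $a-Rb$ over Π. We get $a\le a_j$ from (7) if $R>r_j$, and from the tie-breaking rule if $R=r_j$. ∎

### B.3 Proof of Proposition 3

**Computing $t$.** Every policy passes at every $r\ge R^*$. By Proposition 1, the radii on rung $j$ at which π fails are

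$$\{r\in[r_j,r_{j+1}):\ \sigma g(r)>\ell(\pi,\mu_j)\}.$$

Since $g$ is continuous and nonincreasing, this set is empty or has the form $[r_j,r_j')$. One LP computes $\ell(\pi,\mu_j)$, and by B.2 at most one more computes $r'_j$.

The failure set is thus a finite union of intervals that are open on the right. The score $t(\pi)$ is their largest right endpoint, or 0 if there are none. In particular, π passes at every $r\ge t(\pi)$, including $t(\pi)$ itself.

**The bound $t\le s_{\max}$.** Let $r\ge s_{\max}(\pi)$ and $u\in F^\circ(\pi)$. By (3) and $n(u)\le1$,

$$u^\top x(\mu(r))\ge c^\top x(\mu(r))-r\,|x(\mu(r))|_D\ge\sigma g(r)\ge\sigma g(r)\,n(u).$$

By homogeneity, the inequality between the outer terms extends to all nonnull $u\in K(\pi)$. For null $u$, both outer terms are zero. So π passes at $r$.

**The bounds on $U$.** If the construction stops at step 1, then $U$, $s_{\max}$ and $\eta(\pi)$ are all zero.

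If it stops at step 2, some $u\in F^\circ(\pi)$ has $u^\top y<0$. Then $\eta(\pi)\ge(w-u)^\top y>1$, so $s_{\max}\le U=2\le8d\,\eta(\pi)$.

Otherwise, take $u\in F^\circ(\pi)$ and put $p=u^\top y\in[0,1]$. We bound $1-p$ in two ways.

- From $u=v(u)+pw$ we get $1\le\|v(u)\|_D+p$, so $1-p\le\|v(u)\|_D$.
- From $w^\top y=1$ we get $1-p=(w-u)^\top y\le\|u-w\|_D$.

Since $v(u)=(u-w)+(1-p)w$, these yield

$$\|u-w\|_D\le2\|v(u)\|_D\qquad\text{and}\qquad\|v(u)\|_D\le2\|u-w\|_D.$$

The first inequality and (5) give $\|u-c\|_D\le\|w-c\|_D+4\sum_i\omega_i$. Hence $s_{\max}\le U$.

The second gives $|v(u)^\top y_i|\le2\eta(\pi)$ on $F^\circ(\pi)$. This bound extends to $H$ by scaling, since null rewards contribute zero. Thus $\omega_i\le2\eta(\pi)$. Together with $\|w-c\|_D\le s_{\max}$, this gives $U\le s_{\max}+8d\,\eta(\pi)$.

Finally, $\eta(\pi)\le2s_{\max}(\pi)$ by the triangle inequality. ∎

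### B.4 Proof of Theorem 2

Use the MDP of Appendix A. The policy π is optimal exactly when all payoffs are nonpositive. The guard constraints imply the others, so

$$K(\pi)=\Big\{(h,u):\ u\ge0,\ \ \sum_bu^i_{z,b}\le h\ \text{ for all }i,z\Big\}.$$

Every nonzero member has $h>0$, is nonnull, and has reference regret $h$.

Let $N_i(\theta)$ be the contribution of the test states of copy $i$ to $\|\theta\|_D$. Both $N_i$ and $\|\cdot\|_D-N_i$ are seminorms, being sums of per-state ranges. When $u\ge0$,

$$N_i(h,u)=\frac m{|E|}\sum_{w\in W}\ \max_{a\in\Sigma_W}\sum_{e=(w,z)}u^i_{z,p_e(a)}.\tag{8}$$

**Unsatisfiable formulas give narrow instances.** Take $\theta=(1,u)\in K(\pi)$ and fix $i$. Label each $w$ by a maximizer in (8). Label each $z$ at random, using $b$ with probability at least $u^i_{z,b}$; this is possible because these numbers sum to at most 1. The expected fraction of satisfied edges is at least $N_i(\theta)/m$. Hence $N_i(\theta)\le m\delta$.

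Now consider $\theta-e_0=(0,u)$. The anchor contributes 0 to its span, the guard at most $2/m$, and the test states together at most $m^2\delta=1/m$. So

$$\|\theta^\circ-c\|_D\le\frac{2\|\theta-e_0\|_D}{\|e_0\|_D}\le\frac6m.$$

Thus $s_{\max}\le6/m\le\varepsilon$ and $\eta(\pi)\le12/m\le\varepsilon$. Also $s(\pi)=0$, because $c\in K(\pi)$. Evaluating the robust objective at $\mu_\pi$ gives

$$g(s_{\max})\ge\frac1{1+1/m}-\frac6m\ge1-\frac7m\ge1-\varepsilon.\tag{9}$$

**Satisfiable formulas give wide instances.** Fix a labeling that satisfies every edge. For $i\in[m]$, let $\theta_i\in K(\pi)$ have $h=1$, the indicator of the labeling of $Z$ in copy $i$, and zeros in all other copies. By (8), $N_i(\theta_i)=m$, and $m\le\|\theta_i\|_D\le m+2$. Hence $N_i(\theta_i^\circ)\ge1-2/m$.

Let $c'$ be any unit-span center. Applying the reverse triangle inequality separately to $N_i$ and to $\|\cdot\|_D-N_i$ gives

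$$\|\theta_i^\circ-c'\|_D\ge\big[N_i(\theta_i^\circ)-N_i(c')\big]+\big[(1-N_i(c'))-(1-N_i(\theta_i^\circ))\big]\ge2-\frac4m-2N_i(c').$$

If this distance is at most $2-\varepsilon$, then $N_i(c')\ge\varepsilon/2-2/m\ge\varepsilon/3$. Since $\sum_iN_i(c')\le1$,

$$\frac1m\,\#\{i:\|\theta^\circ_i-c'\|_D\le2-\varepsilon\}\le\frac3{\varepsilon m}\le\frac\varepsilon4.\tag{10}$$

In particular, the instance is wide.

**(a)** For fixed ε the reduction takes polynomial time, so the two cases above prove the claim.

**(b)** By sparsification [Impagliazzo et al., 2001], ETH excludes time $2^{O(n^{1-\xi})}$ for 3SAT formulas of size $n$, for every fixed $\xi>0$.

Run the reduction with $\varepsilon=1/\lceil n^{2\alpha}\rceil$, so that $m=O(n^{4\alpha})$ and $1/\delta=O(n^{12\alpha})$. For a small enough constant α and large $n$, we have $d\le n^2$, and the MDP is built in time $2^{O(\sqrt n)}$. Since $\varepsilon\le d^{-\alpha}$, the instance is also narrow or wide, respectively, at level $d^{-\alpha}$. A polynomial-time distinguisher would then decide 3SAT in time $2^{O(\sqrt n)}$.

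For fixed ε we have $d\le n^{1+o(1)}$, and the MDP has polynomial size. A distinguisher with the stated running time would decide 3SAT in time $2^{n^{1-\zeta+o(1)}}\mathrm{poly}(n)$. Both conclusions contradict ETH.

**(c)** Run the procedure on the constructed instance, with every demonstration equal to π.

If the formula is satisfiable, these data are generated by the population that draws $\theta_i$ uniformly and plays π. The procedure's output is independent of the new reward.

- For a containment procedure, validity and (10) give $\gamma\le\Pr[R>2-\varepsilon]+\varepsilon/4$.
- For a gain certificate, every μ satisfies $\theta_i^\top x(\mu)\le1\le\|\theta_i\|_D/m$. Validity therefore gives $\Pr[\lambda\le\varepsilon]\ge\gamma$.

In either case, the event named in the theorem has probability at least $\gamma-\varepsilon/4$.

Suppose that event had probability below $\gamma-\varepsilon$ for every unsatisfiable formula. A constant number of independent runs would then decide 3SAT with bounded error, contradicting NP ⊄ BPP. So for some unsatisfiable formula the event has probability at least $\gamma-\varepsilon$. Equip that instance with the population that has reward $c$ and plays π. The instance is narrow and satisfies (9), as required. ∎

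### B.5 Proof of Proposition 4

Choose a state $s$ with $\rho_0(s)>0$ and distinct actions $a,a'$ different from $\pi(s)$. Let $u$ be the reward equal to $-1$ at $(s,a)$ and 0 elsewhere, and define $u'$ likewise for $a'$. Both lie in $K(\pi)$, since π earns the largest possible value, zero, from every state. Both are nonnull.

A deterministic policy minimizing $V_u$ must play $a$ at $s$, so it never plays $a'$ there. Its value under $u^\circ-u'^\circ$ is therefore $-1$. By symmetry, another policy has value $+1$. Hence $\|u^\circ-u'^\circ\|_D=2$, and one of the two rewards is at distance at least 1 from any center. ∎

### B.6 Proof of Proposition 5

If $F^\circ(\pi)$ is empty, which step 1 of Appendix A detects, return 0. Otherwise, let $Y$ consist of the vectors $\sum_i\alpha_iy_i$ that have $\alpha_i\in(\varepsilon/k)\mathbb Z\cap[-2,2]$ and gauge at most $1+\varepsilon$. Then $|Y|\le(4k/\varepsilon+1)^k$. Rounding coefficients toward zero shows that every point of $D$ is within gauge distance ε of $Y$.

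Solve $|Y|^2$ LPs, discarding infeasible ones, to obtain

$$T=\max_{y,y'\in Y}\ \max\{(u-c)^\top y:\ u\in H,\ u^\top y'\ge1-\varepsilon\}.$$

For the lower bound, let $u\in F^\circ(\pi)$ attain $s_{\max}$. Choose $y'$ and $y$ within ε of points of $D$ that attain $\|u\|_D$ and $\|u-c\|_D$, respectively. Then $u$ is feasible, and $T\ge s_{\max}-2\varepsilon$.

For the upper bound, any feasible $u$ has $1\ge\|u\|_D\ge(1-\varepsilon)/(1+\varepsilon)\ge1-2\varepsilon$. So $\|u-c\|_D\le\min\{2,s_{\max}+2\varepsilon\}$, and

$$(u-c)^\top y\le(1+\varepsilon)\|u-c\|_D\le s_{\max}+4\varepsilon.$$

The score $\min\{2,T+2\varepsilon\}$ therefore has the stated range. ∎
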